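# LIMIT SETS OF ERGODIC SEQUENCES IN SUBGRADIENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

When a convex program is solved by a subgradient method, weighted averages of the generated multipliers are known to approach the *set* of optimal multipliers. If this set is not a singleton, these results say neither whether the averages converge nor which multipliers they select.

We determine the possible limit sets. We consider piecewise linear objective functions, subgradients that are gradients of active pieces, step lengths $\alpha(t+\beta)^{-p}$ with $0<p\le1$, and weights $(t+\beta)^{\kappa}$ with $\kappa\ge-1$. We show that every nonempty, compact and connected subset of $\Re^d_+$ is the limit set of $d$ of the ergodic constraint multipliers of some program with a sharp minimum on the nonnegative orthant. The same set is obtained for all starting points and tie-breaking rules, and for all step lengths and weights of this form. The size of the program depends only on $d$.

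We also characterize the limit sets attainable in this sense with rational data. It follows that the ergodic sequences may converge to a non-computable point, and that their convergence is undecidable for programs of a fixed size. Finally, for a class of programs with two variables and four pieces, and for $\kappa>-1$, a divisibility condition on the slopes decides between convergence and divergence from every starting point.

KEY WORDS: Nonsmooth minimization, subgradient optimization, ergodic sequences, Lagrange multipliers, primal recovery, undecidability

## 1 INTRODUCTION

Subgradient methods do not by themselves deliver Lagrange multipliers, and the usual remedy is to average. Larsson, Patriksson and Strömberg (1998) proved that suitable ergodic sequences of subgradients and multipliers approach the sets of vectors that verify optimality. Their application to shadow prices assumes that the multiplier is unique, which often fails for the degenerate programs met in Lagrangean relaxation. This paper asks what the ergodic sequences do *within* the multiplier sets.

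One might expect a selection principle, like the one that singles out the end point of a central path, or at least convergence to a point that depends on the start. Neither holds in general. The limit set must be compact and connected, and for piecewise linear programs with power-law step lengths and weights we show that any such set can be forced on the method, wherever it is started. The reason is that the oscillations of the iterates around the solution can store and process information, although their size tends to zero.

## 2 BACKGROUND and BASIC CONCEPTS

Let $\mathcal K$ be a finite set and $\mathbf c_k\in\Re^n$, $k\in\mathcal K$. We consider the program

$$\text{[P]}\qquad \min_{\mathbf x\in X} f(\mathbf x),\qquad f(\mathbf x)=\max_{k\in\mathcal K}\mathbf c_k^T\mathbf x,$$

where $X=\Re^n_+$, except in Sec. 5, where $X=\Re^2$. The origin will always be the unique solution. The subgradient method is

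$$k_t\in\arg\max_{k\in\mathcal K}\mathbf c_k^T\mathbf x^t,\qquad \mathbf x^{t+1}=\mathtt{proj}\left(\mathbf x^t-\alpha_t\mathbf c_{k_t},X\right),\qquad t=0,1,\dots. \tag{1}$$

The step lengths and averaging weights are

$$\alpha_t=\alpha(t+\beta)^{-p},\qquad w_t=(t+\beta)^{\kappa},\qquad \alpha,\beta>0,\quad 0<p\le1,\quad \kappa\ge-1. \tag{2}$$

A *run* is specified by any $\mathbf x^0\in X$, any parameters in (2), and any resolution of the ties in (1).

Let $W_t=\sum_{s<t}w_s$, let $\mathbf e_k$ denote a unit vector, and let $\boldsymbol\lambda^s=\mathbf x^{s+1}-\mathbf x^s+\alpha_s\mathbf c_{k_s}$ be the multiplier vector of the projection in (1). The *ergodic sequences* of piece multipliers, subgradients and constraint multipliers are

$$\boldsymbol\eta^t=W_t^{-1}\sum_{s<t}w_s\mathbf e_{k_s},\qquad \mathbf g^t=\sum_{k\in\mathcal K}\eta_k^t\mathbf c_k,\qquad \boldsymbol\mu^t=W_t^{-1}\sum_{s<t}w_s\frac{\boldsymbol\lambda^s}{\alpha_s}.$$

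For $\kappa=-p$ these are the sequences of Larsson et al. (1998). On the orthant, their subgradient projection method generates the same iterates as (1). The choice $\kappa=0$ gives plain averages, and $\beta=1$, $\kappa\ge0$ gives the $s^k$-rule of Gustavsson et al. (2015).

The next result specializes Thms. 3.9, 5.6 and 5.10 of Larsson et al. (1998).

**Proposition 2.1 (Convergence to the multiplier sets).** *Let the origin be the unique solution to* [P] *with $X=\Re^n_+$, and let $1/2<p\le1$ and $\kappa=-p$. Then the distances from $\mathbf g^t$ and $\boldsymbol\mu^t$ to $\partial f(\mathbf 0)\cap\Re^n_+$ tend to zero, as does the distance from $\boldsymbol\eta^t$ to*

$$M_f=\Big\{\boldsymbol\eta\ge\mathbf 0\ \Big|\ \sum_k\eta_k=1,\ \sum_k\eta_k\mathbf c_k\ge\mathbf 0\Big\}.$$

The program [P] is a Lagrangean dual of the problem of finding a point in $M_f$, and $\{\boldsymbol\eta^t\}$ is the corresponding sequence of averaged subproblem solutions. Our results therefore also concern primal recovery.

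We write $\mathtt{acc}\{\mathbf y^t\}$ for the *limit set*, that is, the set of accumulation points, of a sequence. A *continuum* is a nonempty, compact and connected set. The three ergodic sequences are bounded and have increments $O(1/t)$, so their limit sets are continua. We call a continuum in $\Re^d$ *traceable* if it is the limit set of a bounded, computable sequence of rational vectors whose increments tend to zero. The unit simplex in $\Re^d$ is denoted by $\Delta_d$.

The central result (Thm. 3.10) is that a single one-parameter family of programs realizes every continuum in $\Delta_d$ as a limit set in all runs. The parameter can be rational exactly when the continuum is traceable.

Primal recovery by averaging goes back to Shor (1985). It was developed by Sherali and Choi (1996), Larsson et al. (1999), Anstreicher and Wolsey (2009), Nedić and Ozdaglar (2009), and Gustavsson et al. (2015). These works establish convergence to the solution set, or bound infeasibility and suboptimality. The closest negative results known to us concern other settings. Moon (2026) shows that fictitious play cannot converge to a point in certain zero-sum games with many equilibria. Ríos-Zertuche (2022) constructs nonconvex functions for which the occupation measures of the subgradient method do not converge.

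Several ideas in our construction have precedents. Chatziafratis et al. (2019) encode computations in online gradient descent through a sequence of cost functions. Welper (2020) designs loss functions on which gradient descent traces a Turing machine, with states represented by unit vectors. Reading information from the digits of a real coefficient is an idea of Siegelmann and Sontag (1994). Hellouin de Menibus and Sablik (2018) characterize connected sets of limit measures of cellular automata by a computability condition, and their theorem is the model for ours. In our setting the objective is fixed and convex, the iterates converge to its only minimizer, and the computation must start by itself from an arbitrary point.

In Sec. 3 we construct the programs and prove the central result. Sec. 4 contains the characterization and undecidability results, and Sec. 5 treats programs in two variables. Sec. 6 lists some open questions.

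## 3 MAIN THEORETICAL RESULTS

### 3.1 Preliminaries

Throughout this section $d\ge2$ is fixed.

**Definition 3.1.** A bounded sequence $\{\mathbf y(t)\}$ is *slow* if, for every $\varepsilon\in(0,1)$,
$$\max_{t^\varepsilon\le s\le t}\|\mathbf y(s)-\mathbf y(t)\|\to0\qquad\text{as }t\to\infty.$$

The first lemma reduces all the weights in (2) to plain averages.

**Lemma 3.2.** *Let $\{\mathbf v^s\}$ be bounded and $\{\mathbf y(t)\}$ be slow. If $t^{-1}\sum_{s<t}\mathbf v^s=\mathbf y(t)+o(1)$, then $W_t^{-1}\sum_{s<t}w_s\mathbf v^s=\mathbf y(t)+o(1)$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and let $r=\lceil t^\varepsilon\rceil$ and $\mathbf D_s=\sum_{j<s}(\mathbf v^j-\mathbf y(t))$. Then $\max_{r\le s\le t}\|\mathbf D_s\|/s\to0$. Summation by parts gives

$$\sum_{s=r}^{t-1}w_s(\mathbf v^s-\mathbf y(t))=w_{t-1}\mathbf D_t-w_r\mathbf D_r+\sum_{s=r+1}^{t-1}(w_{s-1}-w_s)\mathbf D_s .$$

This is $o(W_t)$, since $sw_s=O(W_s)$ and $s|w_{s-1}-w_s|=O(w_s)$. The terms with $s<r$ contribute $O(W_r)$, and $\limsup_t W_r/W_t\le\varepsilon$. Let $\varepsilon\to0$. □

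For a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of *letters* in $\{1,\dots,d\}$, let $\bar{\boldsymbol\sigma}^m=m^{-1}\sum_{j\le m}\mathbf e_{\sigma_j}\in\Delta_d$. The next lemma uses a classical concatenation argument (cf. Sigmund, 1974).

**Lemma 3.3.** *For every continuum $K\subseteq\Delta_d$ there is a sequence $\sigma$ with $\mathtt{acc}\{\bar{\boldsymbol\sigma}^m\}=K$. If $K$ is traceable, then $\sigma$ can be chosen computable.*

*Proof.* Since $K$ is compact and connected, for each $i$ there is a finite chain in $K$ that starts at a prescribed point, has steps shorter than $1/i$, and comes within $1/i$ of every point of $K$. Joining such chains and rounding yields rational points $\mathbf y^j\in\Delta_d$ with vanishing increments and limit set $K$. If $K$ is traceable, we instead project its defining sequence onto $\Delta_d$, which gives a computable sequence with the same properties.

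Choose finite words $V_j$ with letter frequencies $\mathbf y^j$. Let $\sigma$ consist of consecutive blocks, the $j$th being made of copies of $V_j$. Let $m_j$ be the total length of the first $j$ blocks, and use so many copies that $m_j\ge j(m_{j-1}+|V_{j+1}|)$. Then $\bar{\boldsymbol\sigma}^{m_j}=\mathbf y^j+O(1/j)$. For $m_j\le m\le m_{j+1}$, the point $\bar{\boldsymbol\sigma}^m$ is within $O(1/j)$ of the segment between $\mathbf y^j$ and $\mathbf y^{j+1}$. The result follows. □

### 3.2 A counter machine

Let $\theta\in[0,1/9]$. A *counter machine* has finitely many real counters, initially zero, and finitely many instructions of the following two types.

- $\mathtt{add}(C,v)$, where $v\in\{1,\theta\}$: increase the counter $C$ by $v$.
- $\mathtt{dec}(C)$: if $C>1/2$, decrease $C$ by one (*success*); otherwise *clear* $C$, that is, set it to zero (*failure*).

An instruction together with its outcome is a *transition*. Each transition specifies the next instruction, so the machine never stops. The *age* of a counter is the number of transitions since it was last cleared, or since the start if it has not been cleared.

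**Definition 3.4.** The execution of a machine is *tame* if every value tested by a $\mathtt{dec}$ instruction lies in $\mathbb Z_++[0,1/9]$, and if all ages after $s$ transitions are $o(\sqrt s)$.

We use the fact that machines with finitely many integer counters can simulate any Turing machine (Minsky, 1967).

**Lemma 3.5.** *There is a counter machine, depending only on $d$, with sets $\mathcal T_1,\dots,\mathcal T_d$ of four transitions each, all belonging to different instructions, that has the following property. For every letter sequence $\sigma$ there are a $\theta\in[0,1/9]$ and a slow sequence $\{\mathbf y(s)\}\subseteq\Delta_d$ such that*

*(i) the execution is tame;*

*(ii) $\mathtt{acc}\{\mathbf y(s)\}=\mathtt{acc}\{\bar{\boldsymbol\sigma}^m\}$;*

*(iii) among the first $s$ transitions, each member of $\mathcal T_i$ has relative frequency $y_i(s)/4+o(1)$.*

*If $\sigma$ is computable, then a rational such $\theta$ can be computed from an algorithm for $\sigma$.*

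*Proof.* Let $Y$ be a scratch counter holding zero. To *refresh* an integer counter $C$, execute

$$\text{while }\mathtt{dec}(C)\text{ succeeds: }\mathtt{add}(Y,1);\qquad\text{while }\mathtt{dec}(Y)\text{ succeeds: }\mathtt{add}(C,1).$$

This restores the value of $C$ and clears both $C$ and $Y$ on the way. It uses four transitions $C$ times each, and two failures.

We take $\theta=\sum_{j\ge1}\epsilon_j10^{-j}$ with digits $\epsilon_j\in\{0,1\}$. Replace $\mathtt{add}(Y,1)$ by $\mathtt{add}(Y,\theta)$ in the routine above, and apply it to $C=10^j$. Since the fractional part of $10^j\theta$ is at most $1/9$, all tested values are admissible in Def. 3.4. The result is $C=\lfloor10^j\theta\rfloor$, whose parity is $\epsilon_j$. We call this routine a *query*.

We first describe two auxiliary machines with integer counters. Their *operations* are the ordinary instructions, queries, and the printing of a letter.

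The machine $B_0$ reads the digits of $\theta$ successively by queries. After reading a prefix $1^e0$, it simulates the $e$th Turing machine, with the remaining digits as input. Every sequence $\sigma$ is printed for some $\theta$, since its letters can be encoded in the input. If $\sigma$ is computable, then no input is needed, and $\theta$ has only the $e$ nonzero digits of the prefix.

The machine $B$ sets an extra counter $H$ to 2. It then alternates between performing one operation of $B_0$ and replacing $H$ by $H^2$, the latter by nested loops in $\Theta(H^2)$ operations. The first $N$ operations of $B$ thus contain $\log_2\log_2N+O(1)$ operations of $B_0$. Hence the number $m(N)$ of letters printed during these $N$ operations satisfies

$$m(N)\to\infty,\qquad m(N)=O(\log\log N),\qquad m(N^c)-m(N)=O(1)\ \text{ for each fixed } c\in\mathbb N. \tag{3}$$

The required machine has the counters of $B$, a counter holding the number of the current instruction of $B$, tallies $R_1,\dots,R_d$, a stage counter $N$, two loop counters, and $Y$. It repeats the following *stage* forever.

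1. Increase $N$ by one and perform the next operation of $B$. If this prints the letter $i$, increase $R_i$ by one.
2. Perform $N$ *rounds*. In each round, first refresh every counter other than $Y$. Then repeat $N$ times: refresh $R_1,\dots,R_d$, using instructions reserved for this inner loop.

The loops are controlled by copying $N$ into a loop counter and counting it down. Since the state of $B$ is kept in a counter, a single copy of the instructions of Step 2 suffices. Let $\mathcal T_i$ consist of the four repeated transitions that refresh $R_i$ in the inner loop.

In stage $N$ all counters are $O(N)$, so Step 1 takes $O(N)$ transitions. With $m=m(N)$ we have $R_i=m\bar\sigma^m_i$. A round therefore uses each member of $\mathcal T_i$ exactly $Nm\bar\sigma_i^m$ times, and all other transitions $O(N)$ times in total.

Every counter is cleared in every round, so by (3) all ages in stage $N$ are $O(N\log N)$. The number of transitions preceding stage $N$ is $\Omega(N^3)$ and $O(N^3\log N)$. This proves (i).

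Let $N(s)$ be the stage of the $s$th transition, so that $\log N(s)\sim\frac13\log s$. Define $\mathbf y(s)=\bar{\boldsymbol\sigma}^{m(N(s))}$, or $\mathbf y(s)=\mathbf e_1$ before the first letter is printed. By (3) and the bound $\bar{\boldsymbol\sigma}^{m+1}-\bar{\boldsymbol\sigma}^m=O(1/m)$, this sequence is slow. It runs through all the points $\bar{\boldsymbol\sigma}^m$ in order, which proves (ii).

All but $o(s)$ of the first $s$ transitions lie in complete rounds that begin after transition $\sqrt s$. In each such round, every member of $\mathcal T_i$ has relative frequency $\bar\sigma_i^m/4+O(1/m)$, where $m=m(N(s))-O(1)$. This proves (iii). □

### 3.3 The minimization problem

We now turn the machine of Le. 3.5 into a program [P] with variables $\mathbf x=(\mathbf u,\mathbf z)\ge\mathbf 0$. The vector $\mathbf u$ consists of *outputs* $u_1,\dots,u_d$, which are the first $d$ components of $\mathbf x$, a *clock* $u_{\rm cl}$, and a pair $u_C^+,u_C^-$ for each counter $C$. The vector $\mathbf z$ has one component for each node of a directed graph. Each arc $k$ of this graph carries a vector $\mathbf b_k$ of the same dimension as $\mathbf u$.

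A *pulse* with vector $\mathbf v\ge\mathbf 0$ is a path of two arcs carrying $-\mathbf v$ and $\mathbf v$, in this order. The graph has one node for each instruction. Each transition is represented by a path of four arcs that leads, through new nodes, to the node of the next instruction:

- $\mathtt{add}(C,v)$ consists of two pulses with vector $\mathbf e_{\rm cl}+v\mathbf e_C^+$.
- $\mathtt{dec}(C)$ begins with a pulse with vector $\mathbf e_{\rm cl}+\mathbf e_C^-$, which ends at a *branching node*. The success path continues from there with a second such pulse. The failure path continues with two arcs carrying $-\mathbf e_{\rm cl}-\mathbf e_C^+$ and $\mathbf e_{\rm cl}+2\mathbf e_C^++2\mathbf e_C^-$.

Let $\mathcal E_i$ be the set of the sixteen arcs that represent $\mathcal T_i$, and add the output unit vector $\mathbf e_i$ to $\mathbf b_k$ for each $k\in\mathcal E_i$. Finally, add a node $0$ with no entering arc and with one leaving arc. This arc, denoted by $\circ$, carries $\mathbf b_\circ=\mathbf 0$ and leads to the node of the first instruction.

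No arc is a loop, and every node has a leaving arc. Each $\mathbf b_k$ has entries in $[-1,2]$, of which at most two are negative.

**Definition 3.6.** The function $f_\theta$ has one piece for each arc $k=(q,q')$, and one *restart piece* $*$, given by

$$\mathbf c_k^T\mathbf x=500z_q-z_{q'}+100\sum_{r\ne q,q'}z_r+\mathbf b_k^T\mathbf u,\qquad \mathbf c_*^T\mathbf x=-z_0+100\sum_{r\ne0}z_r+100\sum_ju_j .$$

All entries of $(\mathbf c_*+\mathbf c_\circ)/2$ exceed 49. Hence

$$f_\theta(\mathbf x)\ge49\|\mathbf x\|_1,\qquad \mathbf x\in\Re^n_+, \tag{4}$$

and the origin is a sharp minimum.

The idea is as follows. The position of the single positive component of $\mathbf z$ will mark the current node. The counters will be stored in $\mathbf u$ on the scale $\delta_t=\alpha_t-\alpha_{t+1}$, which is much smaller than the step length. The clock forces repeated restarts, which erase all dependence of the memory on the starting point.

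In the next three lemmas we fix an arbitrary run for $f_\theta$.

**Lemma 3.7.** *$\|\mathbf x^t\|_1\le50\alpha_t$ for all sufficiently large $t$.*

*Proof.* Let $S_t=\|\mathbf x^t\|_1$. Every piece has at most three negative coefficients, none below $-1$, so an iteration adds at most $3\alpha_t$ to $S_t$.

Let $h$ be the sum of those components of $\mathbf x^t$ whose coefficients in $\mathbf c_{k_t}$ are at least 100. The iteration removes at least $\min\{h,100\alpha_t\}$ from these components. All other coefficients are at most 2, so (4) gives $49S_t\le500h+2S_t$.

If $S_t\ge43\alpha_t$, it follows that $h\ge4\alpha_t$, and hence $S_{t+1}\le S_t-\alpha_t$. Otherwise $S_{t+1}\le46\alpha_t$. Since $\sum_t\alpha_t=\infty$, the second case occurs infinitely often. For large $t$, the bound $S_t\le50\alpha_t$ implies in both cases that $S_{t+1}\le49\alpha_t\le50\alpha_{t+1}$. □

**Lemma 3.8.** *For all sufficiently large $t$, the vector $\mathbf z^t$ has exactly one positive component, $z^t_q=\alpha_{t-1}$. Here $q$ is the head of the arc $k_{t-1}$, or $q=0$ if $k_{t-1}=*$. Further:*

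*(i) if $q=0$, then $\mathbf u^t=\mathbf 0$ and $k_t=\circ$;*

*(ii) if $q\ne0$, then either $k_t=*$, or $k_t$ maximizes $\mathbf b_k^T\mathbf u^t$ among the arcs leaving $q$;*

*(iii) if $\|\mathbf u^t\|_1\le3.9\,\alpha_{t-1}$, then $k_t\ne*$.*

*Moreover, $k_t=*$ for infinitely many $t$.*

*Proof.* By Le. 3.7, each late iteration sets to zero every component whose coefficient is at least 100. Thus only the stated component $\zeta=z_q^t$ of $\mathbf z^t$ is positive, and a restart gives $\mathbf u=\mathbf 0$. Let $U=\|\mathbf u^t\|_1$.

If $q=0$, then the previous piece was $*$, so $U=0$. The piece $\circ$ has the value $500\zeta$ and all others have at most $100\zeta$. This proves (i).

Let $q\ne0$. The restart piece has the value $100\zeta+100U$. An arc $k$ leaving $q$ has the value $500\zeta+\mathbf b_k^T\mathbf u^t\ge500\zeta-U$, and every other arc has at most $100\zeta+2U$. Such other arcs are beaten by $*$ if $U>0$, and by the arcs leaving $q$ if $U=0$. This proves (ii).

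In all cases the new positive component of $\mathbf z$ differs from the old one. It therefore starts from zero and receives the value $\alpha_t$. Hence $\zeta=\alpha_{t-1}$ from some iteration on, and the values above give (iii).

If there were only finitely many restarts, the selected pieces would eventually follow a path in the graph. Their clock coefficients would alternate between $-1$ and $1$, and each such pair of iterations would increase $u_{\rm cl}$ by some $\delta_t>0$. This contradicts $\mathbf x^t\to\mathbf 0$. □

Let $\pi_0,\pi_1,\dots$ be the sequence of arcs that represents the execution of the machine.

**Lemma 3.9.** *Let the execution be tame. Suppose that $k_{T-2}=*$, where $T$ is sufficiently large, and let $T'$ be the iteration of the next restart. Then $k_{T-1}=\circ$,*

$$k_{T+s}=\pi_s\quad\text{for }0\le s<T'-T,\qquad\text{and}\qquad T'>2T.$$

*Proof.* By Le. 3.8, $k_{T-1}=\circ$, $\mathbf u^T=\mathbf 0$, and iteration $T$ begins at the node of the first instruction. The outputs have nonnegative coefficients and so remain zero.

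On the clock and counter variables, a pulse with vector $\mathbf v$ begun at iteration $t'$ first adds $\alpha_{t'}\mathbf v$ and then subtracts $\alpha_{t'+1}\mathbf v$. The projection does not interfere, and the net effect is to add $\delta_{t'}\mathbf v$.

By tameness there is a function $\ell(s)\ge1$, with $\ell(s)=o(\sqrt s)$, that bounds the number of arcs preceding $\pi_s$ since any given counter was last cleared (or since the start). Consequently,

$$\rho_T=\sup_{s\ge0}\frac{\ell(s)^2}{T+s}\to0\qquad\text{as }T\to\infty .$$

With $t=T+s$, the step length formula (2) gives

$$\delta_t=O(\alpha_t/t),\qquad \delta_{t'}=\delta_t\left(1+O(\ell(s)/t)\right)\quad\text{for }t-\ell(s)\le t'\le t, \tag{5}$$

where the constants do not depend on $T$ or $s$.

We prove by induction that, until the next restart, the run follows $\pi$ and every failure path sets both of its variables $u_C^\pm$ to zero. Suppose that this holds before iteration $t=T+s$. Since they were last set to zero, the variables $u_C^\pm$ have received at most $\ell(s)$ completed pulses. By (5), these contribute

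$$O(\ell(s)\delta_t)=O(\rho_T\alpha_t). \tag{6}$$

A failure path adds one step length to $u_C^+$, and then subtracts twice the next step length from both $u_C^+$ and $u_C^-$. By (6), it sets both to zero when $T$ is large.

By Le. 3.8(ii), it remains to check the choice at a branching node. Let $C$ also denote the value being tested. Each $\mathtt{add}(C,v)$ has given $u_C^+$ two pulses of size $v$. Each successful $\mathtt{dec}(C)$ has given $u_C^-$ two unit pulses, and the current test has given it one more. By (5),

$$u_C^+-u_C^-=\left(2C-1+O(\ell(s)^2/t)\right)\delta_t=\left(2C-1+O(\rho_T)\right)\delta_t .$$

The left-hand side is the value of the success arc minus that of the failure arc. Tameness gives $|2C-1|\ge7/9$, so for large $T$ the correct arc has the larger value. This completes the induction.

Finally, let $T\le t\le\min\{T',2T\}$, so that $\alpha_T\le2\alpha_t$. Completed pairs of iterations have contributed at most $\alpha_T-\alpha_t\le\alpha_t$ to the clock. An unfinished pair contributes at most $2\alpha_{t-1}$ to $\|\mathbf u^t\|_1$. With (6), this gives $\|\mathbf u^t\|_1\le(3+O(\rho_T))\alpha_{t-1}$. By Le. 3.8(iii), $k_t\ne*$. Hence $T'>2T$. □

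### 3.4 The limit sets of the ergodic sequences

Define the injective linear map $L:\Re^d\to\Re^{|\mathcal K|}$ by $L\mathbf y=\frac1{16}\sum_{i=1}^d y_i\sum_{k\in\mathcal E_i}\mathbf e_k$. The dimension $n$, the set $\mathcal K$ and the map $L$ depend only on $d$. Every coefficient of $f_\theta$ is an integer or equals $\pm\theta$.

**Theorem 3.10 (Every continuum is a limit set).** *For every continuum $K\subseteq\Delta_d$ there is a $\theta\in[0,1/9]$ such that every run of the method (1)–(2) for $f_\theta$ on $\Re^n_+$ satisfies*

$$\mathtt{acc}\{(g_1^t,\dots,g_d^t)\}=\mathtt{acc}\{(\mu_1^t,\dots,\mu_d^t)\}=K,\qquad \mathtt{acc}\{\boldsymbol\eta^t\}=LK,\qquad \boldsymbol\mu^t-\mathbf g^t\to\mathbf 0 .$$

*The number $\theta$ can be chosen rational if and only if $K$ is traceable.*

*Proof.* Choose $\sigma$ by Le. 3.3, and then $\theta$ and $\{\mathbf y(s)\}$ by Le. 3.5. The sequence $\tilde{\mathbf y}(t)=\mathbf y(\lceil t/4\rceil)$ is slow and has the limit set $K$. The frequencies in Le. 3.5(iii) add up to $1+o(1)$, so all other transitions have vanishing frequencies. Each transition comprises four arcs, and therefore

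$$t^{-1}\sum_{s<t}\mathbf e_{\pi_s}=L\tilde{\mathbf y}(t)+o(1). \tag{7}$$

Consider any run. By Les. 3.8 and 3.9, the sequence $k_0,\dots,k_{t-1}$ consists of a fixed initial part, $O(\log t)$ occurrences of $*$ and $\circ$, and $O(\log t)$ initial segments of $\pi$. The segments shorter than $\sqrt t$ have total length $o(t)$. Every other segment has its length in $[\sqrt t,t]$. By (7) and slowness, its average is $L\tilde{\mathbf y}(t)+o(1)$, uniformly over these segments.

Thus $t^{-1}\sum_{s<t}\mathbf e_{k_s}=L\tilde{\mathbf y}(t)+o(1)$, and Le. 3.2 yields

$$\boldsymbol\eta^t=L\tilde{\mathbf y}(t)+o(1).$$

In particular $\mathtt{acc}\{\boldsymbol\eta^t\}=LK$. For $i\le d$, Def. 3.6 gives

$$g_i^t=\sum_{k\in\mathcal E_i}\eta^t_k+100\eta_*^t=\tilde y_i(t)+o(1).$$

The vector $\boldsymbol\mu^t-\mathbf g^t$ is the weighted average of

$$\frac{\mathbf x^{s+1}-\mathbf x^s}{\alpha_s}=\frac{\mathbf x^{s+1}}{\alpha_{s+1}}-\frac{\mathbf x^s}{\alpha_s}+O(1/s),$$

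where we used Le. 3.7. These vectors are bounded and have partial sums $O(\log t)$. By Le. 3.2, $\boldsymbol\mu^t-\mathbf g^t\to\mathbf 0$.

If $K$ is traceable, then Les. 3.3 and 3.5 provide a rational $\theta$. Conversely, suppose that a rational $\theta$ has the stated property. Consider the *standard run*, in which $\mathbf x^0=\mathbf 0$, $\alpha_t=w_t=1/(t+1)$, and ties are resolved by least index. It generates a bounded, computable, rational sequence $\{(\mu_1^t,\dots,\mu_d^t)\}$ with vanishing increments and limit set $K$. Hence $K$ is traceable. □

## 4 CHARACTERIZATION AND UNDECIDABILITY RESULTS

We first remove the normalization to the simplex. We say that a program [P] on $\Re^n_+$ *realizes* a set $K\subseteq\Re^d_+$ if $\mathtt{acc}\{(\mu_1^t,\dots,\mu_d^t)\}=K$ in every run.

**Corollary 4.1 (Characterization of limit sets).** *A set $K\subseteq\Re^d_+$ is realized by some program* [P] *if and only if it is a continuum. It is realized by a program with rational data if and only if it is a traceable continuum. In both cases the program can be chosen with a sharp minimum, and with numbers of variables and pieces that depend only on $d$.*

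*Proof.* Necessity follows from Sec. 2 and, for rational data, by considering the standard run.

For sufficiency, choose a positive integer $D\ge\max_{\mathbf y\in K}\|\mathbf y\|_1$. Map $K$ into $\Delta_{d+1}$ by $\mathbf y\mapsto(\mathbf y/D,\,1-\sum_iy_i/D)$, and apply Thm. 3.10 to the image. A run for $Df_\theta$ is a run for $f_\theta$ with $\alpha$ replaced by $D\alpha$, and its constraint multipliers are $D$ times as large. Hence $Df_\theta$ realizes $K$. □

For example, there is a program with rational data in which two of the multiplier estimates accumulate at every point of a circle, and nowhere else, from every starting point.

**Corollary 4.2 (Non-computable limits and undecidability).** *Consider the family $f_\theta$ for $d=2$, with $\theta$ rational.*

*(i) For some $\theta$, none of the sequences $\{\boldsymbol\eta^t\}$, $\{\mathbf g^t\}$ and $\{\boldsymbol\mu^t\}$ converges in any run.*

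*(ii) For some $\theta$, all three sequences converge, to the same limits in every run, and $\lim_t\mu_1^t$ is not a computable real number.*

*(iii) No algorithm decides, given $\theta$, whether $\{\mathbf g^t\}$ converges in the standard run. The same holds for $\{\boldsymbol\eta^t\}$ and $\{\boldsymbol\mu^t\}$.*

*Proof.* By Thm. 3.10, each of the three sequences converges exactly when $K$ is a singleton. For (i), take $K=\Delta_2$.

For (ii), take $K=\{(\xi,1-\xi)\}$, where $\xi$ is the non-computable limit of a computable, increasing sequence of rationals in $[0,1]$ (Specker, 1949).

For (iii), fix a computable letter sequence $\sigma'$ whose averages have the limit set $\Delta_2$. Given a Turing machine, let $\sigma_j=\sigma'_j$ if it halts within $j$ steps, and $\sigma_j=1$ otherwise. By Le. 3.5, a corresponding rational $\theta$ can be computed. The proof of Thm. 3.10 applies with $K=\mathtt{acc}\{\bar{\boldsymbol\sigma}^m\}$. This set is a singleton if and only if the Turing machine never halts. □

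After multiplication by the denominator of $\theta$, these programs have integer data. The multiplier sets are then rational polytopes that can be written down explicitly. Only the behaviour of the ergodic sequences within them is beyond computation.

## 5 DIVERGENCE IN TWO VARIABLES

The programs above are large and purpose-built. We now show that divergence also occurs for very simple functions. Let $X=\Re^2$ and

$$f(\mathbf x)=\max\{a_1x_1,-b_1x_1\}+\max\{a_2x_2,-b_2x_2\}, \tag{8}$$

regarded as the maximum of four linear pieces. We assume that $a_i$ and $b_i$ are coprime positive integers with $b_i-a_i\ge2$, for $i=1,2$. Define

$$q_i=a_i+b_i,\qquad \rho_i=\frac{a_i}{q_i},\qquad T_i=\log\frac{b_i-a_i+1}{b_i-a_i-1}.$$

The optimal multipliers are the joint distributions of the two slopes under which $-b_i$ has probability $\rho_i$. They form a line segment, parametrized by the multiplier $\eta_{--}$ of the piece $-b_1x_1-b_2x_2$.

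The method (1) acts on the two coordinates separately, so we first study one of them and drop the index. Let $\gamma_t\in\{a,-b\}$ be the slope used in iteration $t$. Let $\chi(j)=1$ if the integer $j$ is congruent modulo $q$ to one of $-a,\dots,-1$, and $\chi(j)=0$ otherwise. The excluded case $a=b$ behaves quite differently: Bettin et al. (2020) relate it, as a greedy signed harmonic sum, to the Thue–Morse sequence.

**Lemma 5.1.** *In every run, $\sum_{s<t}\gamma_s=O(\log t)$. Further, there is a constant $c$ such that $\psi(t)=(p/T)\log t+c$ has the following property. For every $\varepsilon>0$ and all sufficiently large $t$ with $\mathtt{dist}(\psi(t),\mathbb Z)\ge\varepsilon$,*

$$\gamma_t=-b\iff\chi\left(\lfloor\psi(t)\rfloor-at\right)=1 .$$

*Proof.* Let $y_t=x^t/\alpha_t$, $r_t=y_t-\gamma_t$, and $\epsilon_t=\alpha_t/\alpha_{t+1}-1=p/t+O(t^{-2})$. Then $y_{t+1}=(1+\epsilon_t)r_t$.

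Since $\sum_t\alpha_t=\infty$, the slope changes infinitely often, and $r_t\in[-a,b]$ whenever $\gamma_{t+1}\ne\gamma_t$. If $r_t\in[-a,b]$ and $\epsilon_t\le a/b$, then $r_{t+1}\in[-a,b]$. So this inclusion holds for all large $t$.

Define $\phi_t=y_t+\sum_{s<t}\gamma_s$. Since $\gamma_s\equiv a\pmod q$,

$$\phi_{t+1}-\phi_t=\epsilon_tr_t,\qquad y_t\equiv\phi_t-at,\qquad r_t\equiv\phi_t-a(t+1)\pmod q. \tag{9}$$

In particular $\phi_t=O(\log t)$, which proves the first claim.

Consider the blocks $t,\dots,t+q-1$, where $t$ is a large multiple of $q$, and let $D=(b-a-1)/2>0$. Within a block, $\phi$ varies by $O(1/t)$. Since $a$ and $q$ are coprime, (9) shows that the numbers $r_s$ of the block are within $O(1/t)$ of $q$ numbers that differ by nonzero integers. As $r_s\ge-a$, their sum is at least $qD-O(1/t)$. Hence $\phi_{t+q}-\phi_t$ lies between two positive constant multiples of $1/t$.

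Call a block *regular* if no integer lies in the convex hull of $\phi_t,\dots,\phi_{t+q}$. On a range $[t,2t]$, the sequence $\phi$ passes $O(1)$ integers, and it spends $O(1)$ blocks within distance $O(1/t)$ of each. So only $O(1)$ blocks in such a range are not regular.

In a regular block the numbers $r_s$ are, up to $O(1/t)$, the numbers $\mathtt{frac}(\phi_t)+j$ for $j=-a,\dots,b-1$, where $\mathtt{frac}$ denotes the fractional part. Thus

$$\phi_{t+q}-\phi_t=\frac{pq}{t}\left(\mathtt{frac}(\phi_t)+D\right)+O(t^{-2}).$$

Let $\Psi(\phi)=\int_0^\phi(\mathtt{frac}(v)+D)^{-1}dv$. This function is increasing and bi-Lipschitz, and $\Psi(j)=jT$ for integers $j$. The increment of $\Psi(\phi_t)-p\log t$ is $O(t^{-2})$ over a regular block and $O(1/t)$ over any block. These increments are summable, so $\Psi(\phi_t)/T=\psi(t)+o(1)$ for a suitable $c$.

For large $t$ with $\mathtt{dist}(\psi(t),\mathbb Z)\ge\varepsilon$, it follows that $\lfloor\phi_t\rfloor=\lfloor\psi(t)\rfloor$ and that $\phi_t$ is bounded away from the integers. Since $y_t$ is within $O(1/t)$ of $[-a,b]$, it is then a non-integer point of $(-a,b)$. By (9), it is negative exactly when $\chi(\lfloor\psi(t)\rfloor-at)=1$. □

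Each coordinate thus follows a periodic pattern whose phase slips at geometrically spaced iterations. The multiplier $\eta_{--}^t$ measures the overlap of the two patterns.

**Theorem 5.2 (An arithmetic dichotomy).** *Let $f$ be given by (8), where $a_i,b_i$ are coprime positive integers, $b_i-a_i\ge2$ for $i=1,2$, and $b_1-a_1\ne b_2-a_2$. Consider any run of the method (1)–(2) on $\Re^2$.*

*(i) If $\gcd(q_1,q_2)=1$ or $\kappa=-1$, then $\{\boldsymbol\eta^t\}$ converges to the optimal multiplier with $\eta_{--}=\rho_1\rho_2$.*

*(ii) If $\gcd(q_1,q_2)>1$ and $\kappa>-1$, then $\{\boldsymbol\eta^t\}$ does not converge.*

*Proof.* By Les. 5.1 and 3.2, the weighted frequency of the slope $-b_i$ tends to $\rho_i$. It therefore suffices to study $\eta^t_{--}$. Let $G=\gcd(q_1,q_2)$ and $Q=q_1q_2/G$, and define

$$F(j_1,j_2)=Q^{-1}\sum_{s=1}^Q\chi_1(j_1-a_1s)\,\chi_2(j_2-a_2s),\qquad \Phi(s)=F\left(\lfloor\psi_1(s)\rfloor,\lfloor\psi_2(s)\rfloor\right).$$

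The function $F$ has period $q_i$ in $j_i$, and its mean value is $\rho_1\rho_2$. If $G=1$, then $F$ is constant by the Chinese remainder theorem. If $G>1$, then $F$ is not constant: $QF$ takes integer values, whereas its mean $a_1a_2/G$ is not an integer, because $G$ is coprime to both $a_1$ and $a_2$.

Remove from a range $[t,2t]$ the indices at which $\psi_1$ or $\psi_2$ is within $\varepsilon$ of an integer. They form a proportion $O(\varepsilon)+o(1)$, and what remains consists of $O(1)$ intervals. By Le. 5.1, on each of these intervals the use of the piece $-b_1x_1-b_2x_2$ is $Q$-periodic, with frequency equal to the constant value of $\Phi$ there. The weights are monotone and comparable on $[t,2t]$. Summing over dyadic ranges and letting $\varepsilon\to0$, we obtain

$$\eta^t_{--}=W_t^{-1}\sum_{1\le s<t}w_s\Phi(s)+o(1). \tag{10}$$

This settles the case $G=1$.

We next show that $T_1/T_2$ is irrational. Otherwise $e^{T_1}$ and $e^{T_2}$ would be positive integer powers of one rational number $u/v>1$, in lowest terms. Since $T_1\ne T_2$, one of the exponents, say $m$, would be at least 2, and then $u^m-v^m\ge3$. But in lowest terms the numerator and the denominator of $e^{T_i}$ differ by at most 2.

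Consequently, as a function of $\log s$, the point $(\psi_1(s),\psi_2(s))$ moves at constant speed along an equidistributed line on the torus $\Re^2/(q_1\mathbb Z\times q_2\mathbb Z)$. If $\kappa=-1$, then (10) is, up to $o(1)$, a time average along this line, and it tends to $\rho_1\rho_2$. This completes the proof of (i).

Let $\kappa>-1$. The line passes arbitrarily close to the centre of each unit square at arbitrarily late times. Hence there is a $\lambda>1$ such that, for every pair $(j_1,j_2)$, we have $\Phi(s)=F(j_1,j_2)$ throughout $[t,\lambda t]$ for arbitrarily large $t$. Since $W_{\lfloor\lambda t\rfloor}/W_t\to\lambda^{\kappa+1}>1$, a limit of (10) would have to equal every value of $F$. This is impossible when $G>1$. □

For example, let $f(\mathbf x)=\max\{x_1,-3x_1\}+\max\{x_2,-5x_2\}$. With $\alpha_t=(t+1)^{-p}$ and $1/2<p<1$, the ergodic multipliers of Larsson et al. (1998) diverge from every starting point. With $p=1$ they converge, but the plain averages still diverge. More generally, for $\kappa>-1$, part (ii) applies to every instance of the theorem in which the four slopes are odd.

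## 6 CONCLUSIONS AND FURTHER RESEARCH

For piecewise linear programs with power-law step lengths and weights, the known convergence of the ergodic multipliers to a set cannot in general be improved to convergence to a point. No choice of starting point, tie-breaking rule or parameters in (2) guarantees it. The limit set of a given number of constraint multipliers is restricted only by compactness, connectedness and, for rational data, traceability.

Our construction relies on exact cancellations and on the use of gradients of active pieces. It says nothing about perturbed data, about oracles that return proper convex combinations at ties, or about adaptive step lengths such as Polyak's. It would be interesting to know whether the ergodic multipliers converge for almost all slopes $\mathbf c_k$.

We have not tried to minimize the dimension in Thm. 3.10. Its least possible value is open, as is the existence of an unconstrained version of the theorem for $\{\boldsymbol\eta^t\}$.
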